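# Consistency and Asymptotic Normality of Smooth Fractile Graphs Using a Single Sample Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sen (2005) showed that fractile regression estimates with suitable general weights are consistent, and that they are asymptotically normal under independent errors and undersmoothing. We derive both theorems from one inequality. Up to negligible terms, it bounds the conditional bias by means of a single observation, which is a sample quantile. Two binomial counts locate this observation, so no uniform approximation of the empirical distribution function is needed. For normality, the regression function need only be differentiable at the point of estimation. For consistency, we make explicit three conventions without which the statement is false: the bandwidth tends to zero, the regression function is bounded on both sides, and, for the integrated error, the bound on the total absolute weight is the same at all points.

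*AMS (2000) subject classification.* Primary 62G08; secondary 62G20, 62G30.

*Keywords and phrases.* Fractile graphs, weight functions, sample quantiles, consistency, asymptotic normality.

## 1 Introduction: Fractile Graphs and Sample Quantiles

Mahalanobis (1960) wished to compare patterns of household consumption in surveys taken at different times. Since the value of money changes between surveys, he described a household by its position in the distribution of expenditure. In general, if the covariate $X$ has distribution function $F$, the *fractile graph* of a response $Y$ is

$$m(t)=E\{Y\mid F(X)=t\},\qquad 0<t<1.$$

The large sample theory of Mahalanobis' group averages was studied by Sethuraman (1961), Parthasarathy and Bhattacharya (1961), and Bhattacharya and Müller (1993). Sen (2005) replaced group averages by general weighted averages. His main results are their consistency (his Theorem 3.1) and their asymptotic normality (his Theorem 3.3). We prove both.

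The difficulty is that the weights are computed from the ranks of the $X_i$, while the mean of $Y_i$ depends on the unobserved $F(X_i)$. Sen handles this by approximating $F$ uniformly by its empirical counterpart, and then estimating the bias term by term, separately for each theorem.

We look at one observation only. Among those whose normalized ranks are close to $t$, take the one whose conditional mean is farthest from $m(t)$. However irregular this choice may be, the result is a sample quantile of order close to $t$. Consistency then follows from the continuity of $m$ at $t$, and the bias estimate for normality follows from its differentiability at $t$.

Section 2 sets up the estimate and Section 3 states the theorems. Section 4 compares our argument with earlier work and discusses the hypotheses. Section 5 contains the proofs and does not depend on Section 4.

## 2 Weighted Estimation of Fractile Regression

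Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $F$ is continuous and strictly increasing. The variables $U_i=F(X_i)$ are independent and uniform on $(0,1)$, and conditioning on them is the same as conditioning on the $X_i$. Put

$$G_n(u)=\frac1{n+1}\sum_{i=1}^n\mathbf 1_{\{U_i\le u\}}.$$

Then $G_n(U_i)$ is the rank of $X_i$ divided by $n+1$, which Sen writes as $F_n(X_i)$. The estimate is

$$\widehat m_n(t)=\sum_{i=1}^n W_iY_i,\qquad W_i=W_{n,i}(t,h_n),\tag{1}$$

where $h_n>0$ is a nonrandom bandwidth. For example, Nadaraya-Watson weights are proportional to $K\{(t-G_n(U_i))/h_n\}$ for a kernel $K$, and add up to one.

Sen's weights are functions of the ranks. We allow any measurable functions of $(t,X_1,\dots,X_n)$. Conditions on the weights are understood to hold almost surely, with nonrandom constants. For $A>0$ we write

$$I_n(A)=\{i\le n:\ |G_n(U_i)-t|\le Ah_n\},\qquad s_n^2=\sum_{i=1}^nW_i^2,$$

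and call $I_n(A)$ the *window*.

## 3 Asymptotic Properties of the Weighted Estimate

The conditions for consistency at a point $t$ are as follows.

(C1) $m$ is continuous at $t$, and $|m(u)|\le M$ for all $u$.

(D1) $\operatorname{Var}\{Y\mid F(X)=u\}\le K_0$ for all $u$.

(W1) $s_n\to0$.

(W2) $\sum_iW_i\to1$.

(W3) For each $\rho>0$ there is an $A>0$ such that $\sum_{i\notin I_n(A)}|W_i|<\rho$ for all large $n$.

(W4) $\sum_i|W_i|\le C$ for all $n$.

**THEOREM 3.1** (cf. Sen, 2005, Theorem 3.1). *Let $0<t<1$ and $h_n\to0$, and assume (C1), (D1) and (W1)–(W4). Then*

$$R_n(t):=E\big[\{\widehat m_n(t)-m(t)\}^2\mid X_1,\dots,X_n\big]\xrightarrow{a.s.}0\quad\text{and}\quad\widehat m_n(t)\xrightarrow{P}m(t).\tag{2}$$

*If these conditions hold at every $t\in(0,1)$, with the same $C$ in (W4), then*

$$\int_0^1\{\widehat m_n(t)-m(t)\}^2\,dt\longrightarrow0\quad\text{in mean, and hence in probability.}\tag{3}$$

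Sen states (3) for bounded $Y$. That assumption implies (D1), and we do not need it.

The conditions for asymptotic normality are as follows.

($\tilde C1$) $m$ is differentiable at $t$.

($\tilde W1$) $(\sum_iW_i-1)/s_n\to0$.

($\tilde W2$) For some $A>0$, $W_i=0$ whenever $i\notin I_n(A)$.

($\tilde W3$) $\max_i|W_i|/s_n\to0$.

($\tilde W4$) $nh_n^3\to0$.

**THEOREM 3.2** (cf. Sen, 2005, Theorem 3.3). *Let $0<t<1$, and assume ($\tilde C1$) and ($\tilde W1$)–($\tilde W4$). Let $Y_i=g(X_i)+\epsilon_i$, where $\epsilon_i$ is independent of $X_i$ and has mean $0$ and variance $\sigma^2\in(0,\infty)$. Then*

$$\frac{\widehat m_n(t)-m(t)}{\sigma s_n}\xrightarrow{d}N(0,1).\tag{4}$$

The weight conditions in both theorems are Sen's. The smoothness conditions are weaker: he assumes continuity on all of $(0,1)$ for (2), and a bound on the derivative over the whole interval for (4).

## 4 Comparison with Earlier Work

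Consistency under general conditions on the weights goes back to Stone (1977). Kernel smoothing on the rank scale, at a fixed value of the covariate, was studied by Yang (1981) and Stute (1984). More recently, Bugni, Canay and Kim (2026) approximated the joint law of the responses whose covariates are nearest to a fixed value. Sen and Chaudhuri (2012) developed the theory of smooth fractile regression estimates further. We have not been able to consult their proofs, and our comparison is with Sen (2005), which contains the only proof of the present statements known to us.

*4.1. What is simplified.* Sen estimates the bias three times, twice with the help of $D_n=\sup_x|F_n(x)-F(x)|$. For consistency he combines the Glivenko-Cantelli theorem with an $\epsilon$–$\delta$ argument. For normality he splits the bias into two sums by inserting $m(F_n(X_i))$, and applies the mean value theorem and the Cauchy-Schwarz inequality to each. One of these sums requires a uniform rate, such as Kolmogorov's $D_n=O_P(n^{-1/2})$. The noise is treated by verifying Lindeberg's condition.

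Here inequality (6) replaces all three bias estimates. The quantity $D_n$, both uniform limit theorems, the intermediate values $m(F_n(X_i))$ and the mean value theorem disappear. About the covariates we use only the strong law and the first two moments of a binomial count. The noise takes one line with characteristic functions.

The individual tools are classical. We retain from Sen the separation of bias from noise, the window, the variance bound and one use of the Cauchy-Schwarz inequality. Bounding a local average by its worst term is familiar from nearest neighbour regression (see Györfi et al., 2002). Lemma 5.1 adapts the textbook monotonicity argument for sample quantiles (see Serfling, 1980, Section 2.3) to a quantile of random order. The normality of the noise is the central limit theorem of Hájek and Šidák (1967), which we prove by the usual comparison of products (see Billingsley, 1995, Section 27). Our contribution is the reduction of both bias problems to one sample quantile.

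*4.2. The reading of the hypotheses.* Theorem 3.1 makes three conventions explicit. Sen's statement does not mention $h_n\to0$, and his bound on $m$ is printed as $m<M$. His proof uses both $h_n\to0$ and $|m|\le M$. He gives no proof of (3), and does not say how the constant in (W4) may depend on $t$.

The following examples show that the theorem fails if any one of these conventions is dropped. By *box weights* we mean equal weights on $I_n(1)$ that add up to one, with $h_n=n^{-1/2}$. They satisfy (W1)–(W4) at every $t$, with $C=1$.

EXAMPLE 1. Take $h_n=1$, $W_i=1/n$ and $Y_i=U_i$. All the labelled conditions of Theorem 3.1 hold. However, $\widehat m_n(t)\to1/2$ for every $t$, whereas $m(t)=t$.

EXAMPLE 2. Take $Y_i=\log U_i$, so that $m$ is continuous and bounded above. Start with box weights and add $1/\log(n+1)$ to the weight of the smallest observation. Conditions (W1)–(W4) still hold. The box average tends to $m(t)$ by Lemma 5.1. Since $n\min_iU_i$ has an exponential limit law, the added term tends to $-1$ in probability. Thus $\widehat m_n(t)\to m(t)-1$ in probability.

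EXAMPLE 3. Take $Y_i=1$, and multiply the box weights by $n+1$ when $t<1/n$. For a given $t$ this affects finitely many $n$, so (W1)–(W4) hold with $C=1+1/t$. The integral in (3) equals $n$.

A common value of $C$ is automatic for Nadaraya-Watson weights with a nonnegative kernel, where $C=1$.

## 5 Proofs

Put $e_i=Y_i-m(U_i)$ and write

$$\widehat m_n(t)-m(t)=\sum_iW_ie_i+b_n,\qquad b_n=\sum_iW_i\{m(U_i)-m(t)\}+m(t)\Big(\sum_iW_i-1\Big).\tag{5}$$

Fix $A>0$ and write $I_n=I_n(A)$. Among the $U_i$ with $i\in I_n$, let $V_n$ be the one that maximizes $|m(U_i)-m(t)|$. Break ties by the smallest index, and put $V_n=t$ if $I_n$ is empty. Then

$$|b_n|\le|m(V_n)-m(t)|\sum_{i\in I_n}|W_i|+\sum_{i\notin I_n}|W_i|\,|m(U_i)-m(t)|+|m(t)|\,\Big|\sum_iW_i-1\Big|.\tag{6}$$

**LEMMA 5.1.** *If $h_n\to0$, then $V_n\to t$ almost surely and $V_n-t=O_P(h_n+n^{-1/2})$.*

PROOF. Let $\delta>0$. Since $G_n$ is nondecreasing, $V_n\ge t+\delta$ implies $G_n(t+\delta)\le G_n(V_n)\le t+Ah_n$. Likewise $V_n\le t-\delta$ implies $G_n(t-\delta)\ge t-Ah_n$. As $V_n\in[0,1]$, the event $|V_n-t|\ge\delta$ therefore implies

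$$|G_n(u)-u|\ge\delta-Ah_n\quad\text{for some }u\in\{t-\delta,\,t+\delta\}\cap[0,1].\tag{7}$$

Now $(n+1)G_n(u)$ counts the successes in $n$ independent trials with success probability $u$. For fixed $\delta$, the strong law shows that almost surely (7) occurs for only finitely many $n$. This gives the first claim. Also,

$$E\{G_n(u)-u\}^2=\frac{nu(1-u)+u^2}{(n+1)^2}\le\frac1n.$$

For $\delta=Ah_n+xn^{-1/2}$ with $x>0$, Chebyshev's inequality thus bounds the probability of (7) by $2/x^2$. This gives the second claim. □

PROOF OF THEOREM 3.1. Given $\rho>0$, take $A$ from (W3). By the lemma and (C1), $m(V_n)\to m(t)$ almost surely. Hence (6) and (W2)–(W4) give $\limsup_n|b_n|\le2M\rho$ almost surely. Taking $\rho=1,\frac12,\frac13,\dots$ shows that $b_n\to0$ almost surely.

Given the covariates, the $e_i$ are independent with mean $0$ and variance at most $K_0$. So, by (5) and (W1),

$$R_n(t)\le K_0s_n^2+b_n^2\xrightarrow{a.s.}0.$$

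By (W4) we have $s_n\le C$ and $|b_n|\le M(C+1)$, so that $R_n(t)\le K_0C^2+M^2(C+1)^2$. Bounded convergence gives $ER_n(t)\to0$, which completes the proof of (2).

If $C$ does not depend on $t$, neither does this bound. Fubini's theorem and bounded convergence then give

$$E\int_0^1\{\widehat m_n(t)-m(t)\}^2dt=\int_0^1ER_n(t)\,dt\longrightarrow0,$$

which is (3). □

PROOF OF THEOREM 3.2. Take $A$ from ($\tilde W2$). The second term of (6) vanishes, and the third is $o(s_n)$ by ($\tilde W1$).

Consider the first term. By ($\tilde W4$) we have $h_n\to0$, so the lemma applies. By ($\tilde C1$) there is an $L$ such that $|m(u)-m(t)|\le L|u-t|$ for $u$ near $t$. Hence $m(V_n)-m(t)=O_P(h_n+n^{-1/2})$. The $G_n(U_i)$ are almost surely distinct multiples of $1/(n+1)$, so $|I_n|\le2A(n+1)h_n+1$. By the Cauchy-Schwarz inequality, $\sum_{i\in I_n}|W_i|\le|I_n|^{1/2}s_n$. The square of the first term, divided by $s_n^2$, is therefore

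$$O_P\{(h_n^2+n^{-1})(nh_n+1)\}=O_P(nh_n^3+h_n^2+h_n+n^{-1})=o_P(1).$$

Thus $b_n/s_n\to0$ in probability.

It remains to treat the noise. Here $e_i=\epsilon_i$ almost surely, and these variables are i.i.d. and independent of the covariates. Put $a_i=W_i/s_n$, so that $\sum_ia_i^2=1$ and, by ($\tilde W3$), $\max_i|a_i|\to0$. The characteristic function $\varphi$ of $\epsilon_1/\sigma$ satisfies $\varphi(y)-e^{-y^2/2}=o(y^2)$ as $y\to0$, since $\epsilon_1/\sigma$ has mean $0$ and variance $1$. For fixed $z$, comparing two products whose factors have modulus at most one gives, almost surely,

$$\Big|\prod_i\varphi(a_iz)-e^{-z^2/2}\Big|\le\sum_i\big|\varphi(a_iz)-e^{-a_i^2z^2/2}\big|=o(1)\sum_ia_i^2z^2\longrightarrow0.$$

The product on the left is the conditional characteristic function of $\sum_iW_ie_i/(\sigma s_n)$ given the covariates. By bounded convergence and Lévy's continuity theorem, this variable converges in distribution to $N(0,1)$. Now (4) follows from (5) and Slutsky's theorem. □
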